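\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hfill$\Box$\medbreak}

\begin{document}

\begin{center}
{\Large\bf Uniqueness and Cube-Root Stability in\\[1mm]
Homogeneous Cone Complementarity Problems}
\vskip4mm
(Claude. Autonomous unpublished manuscript)
\end{center}

\begin{abstract}
We study how much stability follows from uniqueness in monotone complementarity problems. Using $T$-algebras, we prove that a monotone Lipschitz function with the uniform-trace-$P$ property on a homogeneous cone of height $h$ admits a global error bound with exponent $1/\min\{h,3\}$. This exponent is optimal for every homogeneous cone. In particular, the linear bound asked about by Kong, Tun\c{c}el and Xiu holds only on orthants. On symmetric cones, uniqueness alone suffices: if a monotone linear problem has a unique solution for all nearby data, then the solution is H\"older continuous with exponent $1/3$, whatever the rank. This conclusion passes from a linearization to the nonlinear problem. Finally, for every semialgebraic convex cone we characterize the exponents that uniqueness guarantees on all its Cartesian powers. A homogeneous cone has such an exponent if and only if it is symmetric.
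\end{abstract}

\section{Introduction}

Let $K$ be a \emph{homogeneous cone} in a Euclidean space $\HH$, that is, a pointed closed convex cone whose linear automorphisms act transitively on its nonempty interior. Let $K^*$ be its dual. Given a continuous function $F:\HH\to\HH$ and $q\in\HH$, the \emph{homogeneous cone complementarity problem} HCCP$(F,q)$ asks for $x$ such that
\begin{equation}\label{cp}
x\in K,\qquad y=F(x)+q\in K^*,\qquad \ip{x}{y}=0.
\end{equation}
The self-dual homogeneous cones are called \emph{symmetric}. They include the orthant $\R^n_+$, the second-order cones and the positive semidefinite cone $\mathbb{S}^n_+$. The function $F$ has the \emph{GUS property} if (\ref{cp}) has exactly one solution $x(q)$ for every $q$. We ask what uniqueness implies about the continuity of $x(q)$, and about bounds for $\|z-x(q)\|$ in terms of the natural residual
\[
\res_q(z):=\|z-\Pi_K(z-F(z)-q)\|,
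\]
where $\Pi_K$ is the metric projection onto $K$.

On the orthant the answer is classical. A matrix has the GUS property exactly when it is a $P$-matrix, and then $x(q)$ is Lipschitz continuous and the error is bounded by a multiple of the residual \cite{MP,FP}. Chen and Harker \cite{CH} gave such a bound for uniform $P$ functions. Gowda and Song \cite{GS} and Gowda, Sznajder and Tao \cite{GST} developed the $P$ and GUS properties on $\mathbb{S}^n_+$ and on symmetric cones. There Lipschitz estimates are known under stronger hypotheses, such as strong monotonicity \cite{FP}, the Cartesian $P$ property \cite{CQ} or Robinson's strong regularity \cite{Rob}, which Ma and Sun \cite{MS} recently proved equivalent to the Aubin property. Results of Balaji et al.\ \cite{BPSV} on Lyapunov transformations, combined with \cite{GS}, show that a monotone linear map with the GUS property need not have a Lipschitz solution map.

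Without such hypotheses, the general tools are effective \L ojasiewicz inequalities \cite{BM} and the facial reduction bounds of Sturm \cite{St} and Louren\c{c}o \cite{Lo}. Their worst-case exponents are exponentially small in the dimension or the rank. Uniqueness for a single $q$ does not help: written as a least squares problem, Sturm's example is a monotone linear problem on $\mathbb{S}^n_+$ with one solution and exponent $2^{1-n}$.

Kong, Tun\c{c}el and Xiu \cite{KTX} introduced the $P$ properties on homogeneous cones. They proved that a monotone function with the uniform-trace-$P$ property has the GUS property. They also gave a linear error bound when the solution pair $(x,y)$ is diagonal, and asked whether it holds for all monotone functions with that property.

We answer this question and determine the correct exponent. Let $m=\min\{h,3\}$, where $h$ is the height of $K$ (Definition \ref{height}). Our results are as follows.
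\begin{enumerate}
\item On every homogeneous cone, a monotone Lipschitz function with the uniform-trace-$P$ property satisfies a global error bound with exponent $1/m$, at every solution. No larger exponent is possible on any such cone (Theorems \ref{main} and \ref{sharp}).
\item On a symmetric cone, the exponent $1/m$ follows from monotonicity and uniqueness for all nearby data in the linearized problem (Theorem \ref{sym}). Thus every monotone semidefinite linear complementarity problem with the GUS property has a global error bound with exponent $1/3$, for matrices of any order.
\item For any semialgebraic closed convex cone, we characterize the exponents that the GUS property guarantees for monotone linear maps on all powers $K^n$ (Theorem \ref{gen}). Among homogeneous cones, only the symmetric ones have such an exponent (Theorem \ref{char}).
\end{enumerate}

Section 2 collects the facts we need about $T$-algebras and monotone problems. Section 3 proves the error bound and its sharpness. Section 4 treats symmetric cones and Section 5 general cones. Section 6 contains closing remarks, including an answer to a second question of \cite{KTX}.

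\section{Preliminaries}

\subsection{$T$-algebras and height}

We use Vinberg's description \cite{V63} of homogeneous cones, in the notation of \cite[Section 2]{KTX}; see also \cite{Chua,GIL}. A \emph{$T$-algebra} of rank $r$ is an algebra $\A=\bigoplus_{i,j=1}^r\A_{ij}$ of generalized matrices with an involution $*$. It is not associative in general. Each $\A_{ii}=\R e_i$ is identified with $\R$, and $\Tr a=\sum_i a_{ii}$. The spaces $\A_{ij}$ are orthogonal for the inner product $\ip{a}{b}=\Tr(a^*b)$, and $*$ is an isometry. Let $\T=\bigoplus_{i\le j}\A_{ij}$ and $\HH=\{a:a^*=a\}$. Up to isomorphism, every homogeneous cone and its dual have the form
\[
K=\{tt^*:t\in\T\},\qquad K^*=\{s^*s:s\in\T\}.
\]
Choosing another inner product on $\HH$ amounts to applying an invertible linear map to $F$ and $q$. This does not affect monotonicity, uniqueness or H\"older exponents.

For $a,b,c\in\A$ and $s,t\in\T$ we have (see \cite{KTX} and, for the inequality, \cite{Chua})
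\begin{gather}
\ip{ab}{c}=\ip{a}{cb^*}=\ip{b}{a^*c},\qquad \|ab\|\le\|a\|\,\|b\|,\label{f1}\\
s(tt^*)=(st)t^*,\qquad \ip{tt^*}{s^*s}=\|st\|^2.\label{f2}
\end{gather}
In particular, $\|x\|\le\Tr x$ for $x\in K\cup K^*$. If such an $x$ has $x_{ii}=0$, then its $i$th row and column vanish, because the corresponding row of $t$ or column of $s$ does. Also, (\ref{f2}) gives
\begin{equation}\label{f3}
\|ab\|=\|a\|\,\|b\|\qquad(a\in\A_{ij},\ b\in\A_{jk},\ i<j<k).
\end{equation}
We write $\ell(a)=\sum_{i\ge j}a_{ij}$ for the lower triangular part of $a$.

\begin{Definition}\label{height}
The \emph{height} $h$ of $K$ is the largest length of a sequence $i_1<\dots<i_h$ such that $\A_{i_ki_{k+1}}\neq\{0\}$ for all $k<h$. We put $m:=\min\{h,3\}$.
\end{Definition}

The cones of height one are the orthants. Products of nonpolyhedral second-order cones have height two, as does the five-dimensional Vinberg cone. The cone $\mathbb{S}^n_+$ has height $n$.

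\subsection{Monotone problems}

In this subsection $K$ may be any closed convex cone. Let
\[
\cC:=\{(x,y)\in K\times K^*:\ip{x}{y}=0\}
\]
be the set of \emph{complementary pairs}. For $(x,y),(x',y')\in\cC$ we always write
\begin{equation}\label{not}
u=x-x',\quad v=y-y',\quad \delta=\|u\|+\|v\|,\quad
g=\ip{x}{y'}+\ip{x'}{y}=-\ip{u}{v}\ge0.
\end{equation}
Let $S(q)$ be the solution set of (\ref{cp}). Recall that $F$ is \emph{monotone} if $\ip{x-x'}{F(x)-F(x')}\ge0$ for all $x,x'$. The next lemma is standard.

\begin{Lemma}\label{mono}
Let $F$ be continuous and monotone.
\begin{description}
\item[(a)] The sets $S(q)$ are convex and $S$ has a closed graph. If $S(q^*)$ is nonempty and bounded, then the sets $S(q)$ are nonempty and uniformly bounded for $q$ near $q^*$.
\item[(b)] The pairs given by $x\in S(q)$ and $x'\in S(q')$ satisfy $g\le\|u\|\,\|q-q'\|$.
\item[(c)] Suppose $F$ is Lipschitz with constant $\kappa$. For all $z,q$ there are $q'$ and $x'\in S(q')$ with $\|z-x'\|=\res_q(z)$ and $\|q-q'\|\le(1+\kappa)\res_q(z)$.
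\end{description}
\end{Lemma}

\pf The map $q\mapsto S(-q)$ is the inverse of $F+N_K$, where $N_K$ is the normal cone map. Hence it is maximal monotone, and (a) holds for all such maps \cite[Chapter 12]{RW}. Part (b) follows from $v=F(x)-F(x')+q-q'$. For (c), let $w=z-\Pi_K(z-F(z)-q)$. By the Moreau decomposition, $x'=z-w$ and $y'=F(z)+q-w$ are complementary. Take $q'=y'-F(x')$. \qed

Our examples are defined on a subspace and then extended as follows.

\begin{Lemma}\label{ext}
Let $P$ be the orthogonal projection onto a subspace $U\subseteq\HH$. Every linear map $L_0:U\to\HH$ has a linear extension $L:\HH\to\HH$ with
\[
\ip{z}{Lz}=\ip{Pz}{L_0Pz}+\|z-Pz\|^2\qquad(z\in\HH).
\]
\end{Lemma}

\pf Put $M=L_0P$ and $L=M-M^{T}(I-P)+(I-P)$. \qed

\section{The Uniform-trace-$P$ Property and Error Bounds}

Throughout this section $K$ is homogeneous.

\subsection{Products of complementary pairs}

It is shown in \cite[Proposition 2.7]{KTX} that $\ell(xy)=0$ for every complementary pair. We first make this quantitative. For positive semidefinite matrices the resulting inequality is familiar.

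\begin{Lemma}\label{prod}
If $x\in K$ and $y\in K^*$, then $\|\ell(xy)\|^2\le\Tr(x)\Tr(y)\ip{x}{y}$.
\end{Lemma}

\pf Write $x=tt^*$ and $y=s^*s$, and let $a\in\T$. Then
\[
\ip{a^*}{xy}=\ip{ax}{y}=\ip{(at)t^*}{s^*s}=\ip{s(at)}{st}.
\]
The last equality comes from differentiating the second identity in (\ref{f2}) with respect to $t$ in the direction $at$. The right-hand side is at most $\|a\|\,\|s\|\,\|t\|\,\|st\|$. Now take $a=\ell(xy)^*$ and use $\|t\|^2=\Tr x$, $\|s\|^2=\Tr y$ and $\|st\|^2=\ip{x}{y}$. \qed

\begin{Proposition}\label{sec}
Let $(x,y),(x',y')\in\cC$ and $R=\Tr(x+y+x'+y')$. Then
\begin{equation}\label{s3}
\|\ell(uv)\|^2\le\tfrac14R^2g.
\end{equation}
Moreover, there is a constant $c_r$, depending only on the rank, such that
\begin{equation}\label{sm}
\|\ell(uv)\|^2\le c_r\,R^{m-1}\delta^{3-m}g.
\end{equation}
\end{Proposition}

\pf Put $z=xy'+x'y$. By Lemma \ref{prod}, $\ell(uv)=-\ell(z)$. The same lemma and the Cauchy--Schwarz inequality give
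\[
\|\ell(z)\|^2\le(\Tr x\Tr y'+\Tr x'\Tr y)\,g\le\tfrac14R^2g.
\]
This proves (\ref{s3}), and (\ref{sm}) for $m=3$. If $m=1$, then $z$ is diagonal with nonnegative entries of sum $g$, so $\|z\|^2\le g^2\le\delta^2g$.

Let $m=2$. Call a pair $i<j$ with $\A_{ij}\ne\{0\}$ an \emph{edge}. The indices split into sets $I$ and $J$ such that every edge has $i\in I$ and $j\in J$. For an edge,
\[
0=((xy)_{ji})^*=y_{ii}x_{ij}+x_{jj}y_{ij}.
\]
Since a zero diagonal entry forces a zero row, there is $w_{ij}\in\A_{ij}$ with $x_{ij}=x_{jj}w_{ij}$ and $y_{ij}=-y_{ii}w_{ij}$. For $i\in I$ and $j\in J$ define
\[
\sigma_i=x_{ii}-\sum_jx_{jj}\|w_{ij}\|^2,\qquad
\sigma_j=y_{jj}-\sum_iy_{ii}\|w_{ij}\|^2,
\]
where the sums run over edges. If $x=tt^*$, then $x_{jj}=t_{jj}^2$, $x_{ij}=t_{jj}t_{ij}$ and $x_{ii}=t_{ii}^2+\sum_j\|t_{ij}\|^2$. Hence $\sigma_i\ge0$. Similarly $\sigma_j\ge0$.

Define $w'_{ij}$ and $\sigma'_k$ in the same way from $(x',y')$, and put
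\[
\pi_i=\sigma_iy'_{ii}+\sigma'_iy_{ii}\ge0,\qquad \pi_j=\sigma_jx'_{jj}+\sigma'_jx_{jj}\ge0.
\]
On each edge abbreviate $w=w_{ij}$, $w'=w'_{ij}$, $\lambda=x_{jj}y'_{ii}$ and $\lambda'=x'_{jj}y_{ii}$. Multiplying out, the entries of $\ell(z)$ are given by
\begin{align*}
(z_{ji})^*&=(\lambda-\lambda')(w-w'),\\
z_{ii}&=\pi_i+\sum_j\ip{\lambda w-\lambda'w'}{w-w'},\\
z_{jj}&=\pi_j+\sum_i\ip{\lambda'w-\lambda w'}{w-w'}.
\end{align*}
Taking the trace,
\begin{equation}\label{gsum}
g=\sum_k\pi_k+\sum_{\rm edges}(\lambda+\lambda')\|w-w'\|^2.
\end{equation}
In particular $|\lambda-\lambda'|\,\|w-w'\|^2\le g$. Let $\bar w$ be the shorter of $w$ and $w'$. Then
\begin{align*}
|\lambda-\lambda'|&=|x_{jj}y'_{ii}-x'_{jj}y_{ii}|\le R\delta,\\
|\lambda-\lambda'|\,\|\bar w\|^2&\le|\lambda-\lambda'|\,\|w\|\,\|w'\|
=\bigl|\,\|x_{ij}\|\,\|y'_{ij}\|-\|x'_{ij}\|\,\|y_{ij}\|\,\bigr|\le R\delta.
\end{align*}
So $\|z_{ji}\|$ and $|(\lambda-\lambda')\ip{\bar w}{w-w'}|$ are both at most $\sqrt{R\delta g}$. Each summand in $z_{ii}$ or $z_{jj}$ differs from $\pm(\lambda-\lambda')\ip{\bar w}{w-w'}$ by at most $(\lambda+\lambda')\|w-w'\|^2$. By (\ref{gsum}), every diagonal entry of $z$ is therefore at most $g+r\sqrt{R\delta g}$ in absolute value. Since $g\le\|u\|\,\|v\|\le R\delta$, we obtain (\ref{sm}). \qed

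\subsection{Error bound}

\begin{Definition}
Let $\alpha>0$. The function $F$ has the \emph{uniform-trace-$P$ property} with modulus $\alpha$ if
\[
\max_i\ip{(x-x')(F(x)-F(x'))}{e_i}\ge\alpha\|x-x'\|^2\qquad(x,x'\in\HH).
\]
It is \emph{triangularly nondegenerate} with modulus $\alpha$ if
\[
\|\ell\bigl((x-x')(F(x)-F(x'))\bigr)\|\ge\alpha\|x-x'\|^2\qquad(x,x'\in\HH).
\]
\end{Definition}

The first notion is from \cite{KTX}; we state it with the square, as it is used in the proof of Theorem 4.5 there. It clearly implies the second, which is all we need.

\begin{Theorem}\label{main}
Let $F$ be continuous, monotone and triangularly nondegenerate with modulus $\alpha$.
\begin{description}
\item[(a)] $F$ has the GUS property. For all $q,q'$, with $R$ formed from the two solution pairs,
\[
\|x(q)-x(q')\|\le\max\left\{\frac2\alpha\|q-q'\|,\ \Bigl(\frac R\alpha\Bigr)^{2/3}\|q-q'\|^{1/3}\right\}.
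\]
\item[(b)] Suppose $F$ is Lipschitz with constant $\kappa$. There is $C=C(\alpha,\kappa,r)$ such that, for all $q,z\in\HH$,
\[
\frac{\res_q(z)}{2+\kappa}\le\|z-x(q)\|\le C\left(\res_q(z)+\rho^{1-1/m}\res_q(z)^{1/m}\right),
\]
where $\rho=\Tr\bigl(x(q)+F(x(q))+q\bigr)$.
\end{description}
\end{Theorem}

\pf (a) If $x\in S(q)$, then $\ell(x(F(x)+q))=0$, and so
\[
\alpha\|x\|^2\le\|\ell(x(F(x)-F(0)))\|=\|\ell(x(F(0)+q))\|\le\|x\|\,\|F(0)+q\|.
\]
By this bound and Lemma \ref{mono}(a), the set of $q$ with $S(q)\neq\emptyset$ is both open and closed. It contains $-F(0)$, so it is all of $\HH$.

Let $x\in S(q)$, $x'\in S(q')$ and $d=q-q'$. Since $F(x)-F(x')=v-d$, we have $\alpha\|u\|^2\le\|\ell(uv)\|+\|u\|\,\|d\|$. Thus either $\|u\|\le2\|d\|/\alpha$, or
\begin{equation}\label{alt}
\|d\|<\frac\alpha2\|u\|\quad\text{and}\quad\frac\alpha2\|u\|^2\le\|\ell(uv)\|.
\end{equation}
In the second case, (\ref{s3}) and Lemma \ref{mono}(b) give $\alpha^2\|u\|^3\le R^2\|d\|$. This is the stated estimate, and $d=0$ gives uniqueness.

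(b) The lower bound is the one in \cite{KTX}: it holds because $\res_q$ vanishes at $x(q)$ and is Lipschitz with constant $2+\kappa$. For the upper bound, keep the above notation. In case (\ref{alt}) we have $\delta\le(1+\kappa+\alpha/2)\|u\|$ and $R\le2\rho+\sqrt r\,\delta$. Hence (\ref{sm}) and Lemma \ref{mono}(b) yield
\[
\|u\|^m\le C_1(\rho+\|u\|)^{m-1}\|d\|.
\]
Treating $\|u\|\ge\rho$ and $\|u\|<\rho$ separately, we get in all cases
\[
\|x(q)-x(q')\|\le C_2\left(\|d\|+\rho^{1-1/m}\|d\|^{1/m}\right),
\]
where $C_1$ and $C_2$ depend only on $\alpha,\kappa,r$. Now choose $q'$ by Lemma \ref{mono}(c). \qed

\subsection{Sharpness}

\begin{Theorem}\label{sharp}
Let $K$ be a homogeneous cone other than an orthant. There are a monotone linear map $L$ with the uniform-trace-$P$ property and data $q_\theta$ $(\theta\ge0)$ whose solutions $x_\theta$ satisfy, as $\theta\downarrow0$,
\[
\|x_\theta-x_0\|\ge\theta,\qquad \res_{q_0}(x_\theta)\le\|q_\theta-q_0\|=O(\theta^m).
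\]
Hence no exponent larger than $1/m$ is valid, even locally at one solution.
\end{Theorem}

\pf We first embed the real $m\times m$ matrices in $\A$. If $m=2$, choose $i<j$ and a unit vector $a\in\A_{ij}$. Then $e_i,e_j,a,a^*$ multiply like matrix units. If $m=3$, choose $i<j<k$ and unit vectors $a\in\A_{ij}$, $b\in\A_{jk}$, and let $c=ab$. By (\ref{f3}) and its polarizations, $\|c\|=1$, $cb^*=a$ and $a^*c=b$. So $e_i,e_j,e_k,a,b,c,a^*,b^*,c^*$ multiply like matrix units. In both cases the embedding preserves products, transposes and traces. By the upper and lower Cholesky factorizations, it maps $\mathbb{S}^m_+$ into $K\cap K^*$. We work inside this copy.

Let $\epsilon_1,\dots,\epsilon_m$ be the standard basis of $\R^m$. Put $f_1=(\epsilon_1+\epsilon_m)/\sqrt2$ and $f_m=(\epsilon_1-\epsilon_m)/\sqrt2$, and put $f_2=\epsilon_2$ if $m=3$. Write $[f]=ff^T$, $E_{kk}=[f_k]$, and $E_{kl}=f_kf_l^T+f_lf_k^T$ for $k\ne l$.

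For $m=2$, define $L_0E_{11}=E_{12}$ on $U=\R E_{11}$, put $\bar u=E_{11}$, and let
\begin{align*}
x_\theta&=\theta\,[f_1-\theta f_2]=\theta E_{11}+O(\theta^2),\\
y_\theta&=[f_2+\theta f_1]=E_{22}+\theta E_{12}+O(\theta^2).
\end{align*}
For $m=3$, define $L_0E_{12}=E_{23}$ and $L_0E_{22}=E_{22}-E_{13}$ on $U={\rm span}\{E_{12},E_{22}\}$, put $\bar u=E_{12}$, and let
\begin{align*}
x_\theta&=[f_1+\theta f_2]=E_{11}+\theta E_{12}+\theta^2E_{22},\\
y_\theta&=[f_3+\theta f_2-\theta^2f_1]=E_{33}+\theta E_{23}+\theta^2(E_{22}-E_{13})+O(\theta^3).
\end{align*}
In both cases $(x_\theta,y_\theta)\in\cC$ and $\|x_\theta-x_0\|\ge\theta$.

Extend $L_0$ to $L$ by Lemma \ref{ext}. Then $\ip{z}{Lz}\ge0$, with equality only on $\R\bar u$. Off this line, $z(Lz)$ has positive trace and hence a positive diagonal entry. Moreover $\bar u(L\bar u)=f_1f_m^T$ has first diagonal entry $1/2$. So $\max_i\ip{z(Lz)}{e_i}>0$ for all $z\ne0$. By compactness of the unit sphere, $L$ has the uniform-trace-$P$ property.

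Finally let $q_\theta=y_\theta-Lx_\theta$. Then $x_\theta=x(q_\theta)$, and the expansions above give $q_\theta-q_0=O(\theta^m)$. Since $\Pi_K$ is nonexpansive, $\res_{q_0}(x_\theta)\le\|q_\theta-q_0\|$. \qed

\noindent\textbf{Remark 3.1} Theorems \ref{main} and \ref{sharp} settle the question at the end of \cite[Section 4]{KTX}. A linear error bound holds for all monotone Lipschitz functions with the uniform-trace-$P$ property if and only if $K$ is an orthant.

\medskip\noindent\textbf{Remark 3.2} On the other homogeneous cones, the uniform-trace-$P$ property without monotonicity does not even give uniqueness. With $u=x_\theta-x_0$, let $L'z=Lz+\ip{u}{z}(q_\theta-q_0)/\|u\|^2$. Then $\|L'-L\|=O(\theta^{m-1})$, so $L'$ has the property for small $\theta$. But $L'u=y_\theta-y_0$, so $x_0$ and $x_\theta$ both solve HCCP$(L',y_0-L'x_0)$.

\section{The GUS Property on Symmetric Cones}

Let $K$ be symmetric, with each irreducible factor realized by its standard $T$-algebra. Then $K=K^*$, and $\HH$ with the product $(ab+ba)/2$ is a Euclidean Jordan algebra. The $e_i$ form a Jordan frame, and $h$ is the largest rank of a simple factor. Jordan automorphisms preserve $K$, the trace and the inner product, and they act transitively on the ordered Jordan frames of each simple factor \cite[Chapter IV]{FK}. We write $a=a_+-a_-$ and $|a|=a_++a_-$, where $a_\pm\in K$ come from the spectral decomposition.

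The freedom to change the frame will replace the trace-$P$ hypothesis.

\begin{Lemma}\label{frame}
Let $a,b\in\HH$. If $\ell\bigl((\phi a)(\phi b)\bigr)=0$ for every Jordan automorphism $\phi$, then $\ip{|a|}{|b|}=0$.
\end{Lemma}

\pf After applying an automorphism, $a=\sum_i\lambda_ie_i$, and within each simple factor the zero eigenvalues come first. The hypothesis gives $\lambda_jb_{ji}=0$ for $i\le j$. Suppose $\lambda_j\ne0$. Then $b_{ji}=0$ for $i\le j$. If $i>j$ lies in the same factor, then $\lambda_i\neq0$, so $b_{ij}=0$. Thus the whole $j$th row and column of $b$ vanish. Hence $b$ lies in the Peirce subalgebra with unit $\sum_{\lambda_i=0}e_i$. So does $|b|$, and this subalgebra is orthogonal to $|a|$. \qed

We now give the main result of this section. It has the form of Robinson's implicit function theorem \cite{Rob}, but no continuity is assumed of the solutions of the linearized problem.

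\begin{Theorem}\label{sym}
Let $K$ be symmetric, and let $F$ be monotone and continuously differentiable. Let $\bar x\in S(\bar q)$, and put $\bar y=F(\bar x)+\bar q$, $L=F'(\bar x)$ and $\bar p=\bar y-L\bar x$. Suppose that HCCP$(L,p)$ has at most one solution for each $p$ near $\bar p$. Then there are a constant $C$ and a neighborhood of $\bar q$ on which HCCP$(F,q)$ has exactly one solution $x(q)$ and
\[
\|x(q)-x(q')\|\le C\|q-q'\|^{1/m}.
\]
\end{Theorem}

\pf We claim that, for some $C$, the inequality $\|x-x'\|\le C\|q-q'\|^{1/m}$ holds whenever $x\in S(q)$, $x'\in S(q')$, and $(x,q),(x',q')$ are close to $(\bar x,\bar q)$. Suppose not. Then there are two sequences of such points converging to $(\bar x,\bar q)$ with
\[
t_k:=\|u_k\|>0,\qquad \|q_k-q'_k\|=o(t_k^m).
\]
Pass to a subsequence with $u_k/t_k\to u\neq0$. Since $F$ is continuously differentiable, $v_k/t_k\to v:=Lu$. By Lemma \ref{mono}(b), $g_k=o(t_k^{m+1})$.

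Now (\ref{sm}) gives $\ell(u_kv_k)=o(t_k^2)$. By Lemma \ref{prod},
\[
\ell(u_ky_k)=-\ell(x'_ky_k)=O(\sqrt{g_k})=o(t_k),\qquad
\ell(x_kv_k)=-\ell(x_ky'_k)=o(t_k).
\]
In the limit,
\[
\ell(uv)=\ell(u\bar y)=\ell(\bar xv)=0.
\]
A Jordan automorphism $\phi$ preserves complementarity and the numbers $R,\delta,g$. So the same equalities hold for $\phi u,\phi v,\phi\bar x,\phi\bar y$. By Lemma \ref{frame},
\[
\ip{\bar x+|u|}{\bar y+|v|}=0.
\]
Hence, for every $\tau>0$, both $(\bar x+\tau u_+,\bar y+\tau v_+)$ and $(\bar x+\tau u_-,\bar y+\tau v_-)$ are complementary. They give two different solutions of HCCP$(L,p)$ for
\[
p=\bar p+\tau(v_+-Lu_+)=\bar p+\tau(v_--Lu_-).
\]
For small $\tau$ this contradicts the hypothesis, and the claim follows.

By the claim, $\bar x$ is isolated in the convex set $S(\bar q)$, so $S(\bar q)=\{\bar x\}$. By Lemma \ref{mono}(a), for $q$ near $\bar q$ the set $S(q)$ is nonempty and lies in any prescribed neighborhood of $\bar x$. The claim now gives both uniqueness and the estimate. \qed

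\begin{Corollary}\label{glob}
Let $K$ be symmetric, and let $L$ be a monotone linear map with the GUS property. There is $C$ such that, for all $q,q',z\in\HH$,
\begin{align*}
\|x(q)-x(q')\|&\le C(\|q\|+\|q'\|)^{1-1/m}\|q-q'\|^{1/m},\\
\|z-x(q)\|&\le C\left(\res_q(z)+\|q\|^{1-1/m}\res_q(z)^{1/m}\right).
\end{align*}
\end{Corollary}

\pf Apply Theorem \ref{sym} at $\bar x=\bar q=0$, and rescale using $x(\tau q)=\tau x(q)$ for $\tau>0$. The second inequality follows from the first and Lemma \ref{mono}(c). \qed

By Theorem \ref{sharp} these exponents are optimal. They equal $1/2$ for any product of nonpolyhedral second-order cones, and $1/3$ for $\mathbb{S}^n_+$ with any $n\ge3$. The same theorem shows that the hypothesis of Theorem \ref{sym} is strictly weaker than strong regularity.

\medskip\noindent\textbf{Remark 4.1} Theorem \ref{sym} also holds for the cone $K\times\R^l$, whose dual is $K\times\{0\}$. In the proof, apply the estimates to the $K$-components, and assign the free component of $u$ to $u_+$. This covers the KKT systems of monotone variational inequalities with affine semidefinite and second-order cone constraints.

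\medskip\noindent\textbf{Example 4.1} Monotonicity cannot be omitted from Corollary \ref{glob}. Take $K=\mathbb{S}^2_+$ with $L$ and $q_\theta$ from Theorem \ref{sharp}, and write $q_\theta=q_0+\theta^2d+O(\theta^3)$. Comparing with $\theta=\sqrt\varepsilon$, Corollary \ref{glob} gives
\[
x(q_0+\varepsilon d+o(\varepsilon))=\sqrt\varepsilon\,E_{11}+o(\sqrt\varepsilon)\qquad(\varepsilon\downarrow0).
\]
On $K^n$ define $(\tilde Lx)_1=Lx_1$ and $(\tilde Lx)_k=Lx_k+\ip{E_{11}}{x_{k-1}}d$ for $k\ge2$. Solving block by block shows that $\tilde L$ has the GUS property. The solution for the data $(q_0,\dots,q_0)$ is zero. For the data $(q_0+\varepsilon d,q_0,\dots,q_0)$, its last block has norm $(1+o(1))\varepsilon^{2^{-n}}$.

\section{The GUS Property on General Cones}

We next determine on which cones a statement like Corollary \ref{glob} holds. In this section $K$ is any semialgebraic closed convex cone in $\HH$. Homogeneous cones are semialgebraic, being images of quadratic maps.

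\subsection{Admissible exponents}

\begin{Definition}
A rational number $\gamma\in(0,1]$ is \emph{admissible} for $K$ if, for every $n$ and every monotone linear map with the GUS property on $K^n$, the solution map is H\"older continuous with exponent $\gamma$ on bounded sets.
\end{Definition}

Let $Q(u,v)=\ip{u}{v}$, and let $B$ be the symmetric bilinear form on $\HH\times\HH$ with $B(\xi,\xi)=Q(\xi)$. We use the same letters on products. Put
\[
\cD:=\{\xi\in\cC-\cC:\ Q(\xi)=0\}.
\]
By (\ref{not}), $\cD$ consists of the pairs $(x-x',y-y')$ with $x,x'\in K$, $y,y'\in K^*$ and $\ip{x+x'}{y+y'}=0$. It is invariant under multiplication by real numbers, and the corresponding set for $K^n$ is $\cD^n$. The next lemma restates the usual cross-complementarity argument for monotone problems (compare \cite{GS,KTX}).

\begin{Lemma}\label{gus}
A monotone linear map $L$ has the GUS property if and only if $(u,Lu)\in\cD$ implies $u=0$. In that case $x(q)$ is bounded on bounded sets.
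\end{Lemma}

\pf Two solutions for the same $q$ have $g=0$ by Lemma \ref{mono}(b), so $(u,Lu)\in\cD$. Conversely, a point $(x-x',y-y')=(u,Lu)$ of $\cD$ gives solutions $x$ and $x'$ for $q=y-Lx$. So the condition is equivalent to uniqueness. If it holds, then $S(0)=\{0\}$, and existence and boundedness follow from Lemma \ref{mono}(a) by scaling. \qed

\begin{Lemma}\label{curve}
If $K$ is not polyhedral, there is an analytic curve $\eta:(-1,1)\to\cC$ with $Q(\dot\eta(0))\ne0$.
\end{Lemma}

\pf The map $\Pi_K$ is semialgebraic, so it is analytic on a dense open set $\Omega$ with finitely many components. It is the gradient of $\frac12\|\Pi_K(\cdot)\|^2$, so $P=\Pi_K'(z)$ is symmetric for $z\in\Omega$. For each $w$, the curve
\[
\theta\mapsto\bigl(\Pi_K(z+\theta w),\ \Pi_K(z+\theta w)-z-\theta w\bigr)
\]
lies in $\cC$, and the value of $Q$ on its velocity at $0$ is $\ip{Pw}{Pw-w}$. If the lemma fails, then $P^2=P$ on $\Omega$.

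Differentiating in any direction gives $\dot P=P\dot P+\dot PP$. Hence $\ip{a}{\dot Pb}=0$ whenever $a$ and $b$ lie in the same eigenspace of $P$. The trilinear form $\ip{a}{\Pi_K''(z)[b,c]}$ is symmetric, and among any three eigenvectors of $P$ two have the same eigenvalue. So $\Pi_K''=0$ on $\Omega$. Thus $\Pi_K$ is piecewise affine, and its image $K$ is a finite union of polyhedra \cite[Section 4.2]{FP}. Being convex, $K$ is polyhedral, a contradiction. \qed

\begin{Theorem}\label{gen}
A rational $\gamma\in(0,1]$ is admissible for $K$ if and only if the following holds:
\begin{description}
\item[$(S_\gamma)$] For any two bounded sequences in $\cC$ with $\delta_k>0$ and $g_k=o(\delta_k^{1+1/\gamma})$, every limit point of $(u_k,v_k)/\delta_k$ lies in $\cD$.
\end{description}
\end{Theorem}

\pf \emph{Sufficiency.} Let $L$ be monotone with the GUS property on $K^n$, and suppose the H\"older estimate fails. Then there are bounded $q_k,q'_k$ with $t_k=\|u_k\|>0$ and $\|q_k-q_k'\|=o(t_k^{1/\gamma})$. The solution pairs are bounded. Along a subsequence, $(u_k,v_k)/t_k\to(u,Lu)$ with $u\ne0$. By Lemma \ref{mono}(b), $g_k=o(t_k^{1+1/\gamma})$, and $g_k$ is a sum of nonnegative contributions from the $n$ blocks. In each block, either the limit is zero, or the value of $\delta_k$ for that block is comparable to $t_k$ and $(S_\gamma)$ applies. So $(u,Lu)\in\cD^n$, contrary to Lemma \ref{gus}.

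\emph{Necessity.} If $K$ is polyhedral, then $\cC-\cC$ is a finite union of polyhedral cones and hence closed. Since $g_k=o(\delta_k^2)$, condition $(S_\gamma)$ holds. So let $K$ be nonpolyhedral, and suppose $(S_\gamma)$ fails with a limit point $\bar\xi\notin\cD$. We construct a map $L$ in four steps.

\emph{Step 1: an analytic curve.} Apply the analytic curve selection lemma \cite{BCR} to the semialgebraic set of tuples $(x,y,x',y',(u,v)/\delta,\,g/\delta^{1+1/\gamma})$ with $\delta>0$. We obtain two analytic curves of complementary pairs, for small $\theta\ge0$, such that $\delta(\theta)>0$ for $\theta>0$, the curve $\xi(\theta)=(u,v)/\delta$ is analytic at $0$, and
\[
\xi(0)=\bar\xi,\qquad Q(\xi(\theta))=-g/\delta^2=o(\delta^{1/\gamma-1})\quad(\theta\downarrow0).
\]
Choose an integer $N\ge1$ with
\begin{equation}\label{N}
Q(\xi(\theta))=O(\theta^N),\qquad \theta^N=o(\delta^{1/\gamma-1}).
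\end{equation}
If $Q(\xi(\theta))$ is not identically zero, take its order of vanishing. Otherwise any large $N$ works, since $\delta(\theta)$ is bounded below by a power of $\theta$.

\emph{Step 2: cancelling the form $B$.} Take $\eta$ from Lemma \ref{curve}. Define the symmetric analytic germs
\[
V(\theta,\omega)=-\tfrac12Q\Bigl(\frac{\xi(\theta)-\xi(\omega)}{\theta-\omega}\Bigr),\qquad
W(\theta,\omega)=-\tfrac12Q\Bigl(\frac{\eta(\theta)-\eta(\omega)}{\theta-\omega}\Bigr),
\]
and note that $W(0,0)\ne0$. Let $\equiv$ denote congruence modulo the ideal generated by $\theta^N$ and $\omega^N$. By polarization, (\ref{N}) and $Q(\eta(\theta))=0$,
\[
B(\xi(\theta),\xi(\omega))\equiv(\theta-\omega)^2V,\qquad
B(\eta(\theta),\eta(\omega))=(\theta-\omega)^2W.
\]
Modulo this ideal, $-V/W$ is given by a symmetric $N\times N$ matrix of coefficients. Diagonalizing it, we find polynomials $p_j$ and signs $\sigma_j$ with
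\[
-V/W\equiv\sum_j\sigma_j\,p_j(\theta)p_j(\omega).
\]
Let $\eta^+=\eta$, and let $\eta^-$ be $\eta$ with its second component negated; this changes the sign of $B$. Fix $a\in K$ with $\|a\|=1$. Let $\Xi(\theta)$ be the curve in $(\HH\times\HH)^n$ whose $n$ blocks are
\begin{equation}\label{blocks}
\xi(\theta);\qquad p_j(\theta)\eta^{\sigma_j}(\theta)\ \text{ for all }j;\qquad
\theta^i\eta^+(\theta),\ \ \theta^i\eta^-(\theta),\ \ (\theta^ia,0)\ \text{ for }0\le i<N.
\end{equation}
The first two groups cancel in $B(\Xi(\theta),\Xi(\omega))$ modulo the ideal, and the last group contributes zero. So the Taylor coefficients $\Xi_0,\dots,\Xi_{N-1}$ of $\Xi$ satisfy $B(\Xi_i,\Xi_j)=0$ for all $i,j<N$.

\emph{Step 3: the map $L$.} For $z=(z_0,\dots,z_{N-1})$ put $(u(z),v(z))=\sum_iz_i\Xi_i$. Then $\ip{u(z)}{v(z)}=0$. The map $z\mapsto u(z)$ is injective, because $u(z)$ has the blocks $z_ia$. By Lemma \ref{ext} there is a monotone $L$ on $\HH^n$ with $Lu(z)=v(z)$, such that $\ip{u}{Lu}=0$ only for vectors of the form $u(z)$.

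Let $z\ne0$, and let $z_k$ be its last nonzero coordinate. If $k=0$, the first block of $(u(z),v(z))$ is $z_0\bar\xi\notin\cD$. If $k\ge1$, the block coming from $\theta^{k-1}\eta^+(\theta)$ is $z_{k-1}\eta(0)+z_k\dot\eta(0)$. Since $Q(\eta(\theta))=0$, we have $Q(\eta(0))=B(\eta(0),\dot\eta(0))=0$. So $Q$ takes the value $z_k^2Q(\dot\eta(0))\ne0$ on this block, which is therefore not in $\cD$. By Lemma \ref{gus}, $L$ has the GUS property on $K^n$.

\emph{Step 4: failure of the estimate.} Each block of $\delta(\theta)\Xi(\theta)$ is a difference of two bounded complementary pairs. For the first block this is Step 1. Every other block has the form $(sx,tx^\circ)$ with $(x,x^\circ)\in\cC$ and $s,t\in\R$ all bounded, and it equals $(s_+x,t_+x^\circ)-(s_-x,t_-x^\circ)$. Thus $\delta\,\Xi(\theta)=(X-X',Y-Y')$ for bounded complementary pairs $(X,Y)$, $(X',Y')$ of $K^n$. They solve the problems with the bounded data $q=Y-LX$ and $q'=Y'-LX'$. The point $\Xi(\theta)$ is within $O(\theta^N)$ of the graph of $L$. Hence, by (\ref{N}) and the block $(a,0)$ in (\ref{blocks}),
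\[
\|q-q'\|=O(\delta\theta^N)=o(\delta^{1/\gamma}),\qquad \|X-X'\|\ge\delta.
\]
So $\gamma$ is not admissible. \qed

\begin{Corollary}\label{closed}
\begin{description}
\item[(a)] If $K$ is polyhedral, then $1$ is admissible. Otherwise no $\gamma>1/2$ is admissible.
\item[(b)] $K$ has an admissible exponent if and only if $\cD$ is closed.
\end{description}
\end{Corollary}

\pf (a) The polyhedral case is classical, and $(S_1)$ was checked above. Otherwise write $\eta(\theta)=(x(\theta),y(\theta))$ for the curve of Lemma \ref{curve}. If $w\in K^*$ is orthogonal to $x(0)$, then $\ip{x(\theta)}{w}$ has a minimum at $0$, so $\ip{\dot x(0)}{w}=0$. Therefore the pairs $(\theta x(\theta),y(\theta))$ and $(0,y(0))$, for $\theta\downarrow0$, satisfy
\[
(u,v)=\theta\,(x(0),\dot y(0))+O(\theta^2),\qquad g=\theta\ip{x(\theta)}{y(0)}=O(\theta^3).
\]
If $(x(0),\dot y(0))$ were in $\cD$, then $\dot y(0)$ would be a difference of two such vectors $w$. This would give $Q(\dot\eta(0))=0$. So $(S_\gamma)$ fails for $\gamma>1/2$.

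(b) The function ${\rm dist}((u,v),\cD)$ vanishes wherever $g$ does. By the \L ojasiewicz inequality \cite{BCR}, there are $c$ and an integer $\nu\ge2$ with ${\rm dist}((u,v),\cD)^\nu\le cg$ for all pairs of points of $\cC$ in the unit ball. If $\cD$ is closed, this gives $(S_\gamma)$ for $\gamma=1/(\nu-1)$. If $\cD$ is not closed, take points of $\cD$ converging to a point outside $\cD$, and rescale the pairs representing them so that they are bounded. Then $g_k=0$, and $(S_\gamma)$ fails for every $\gamma$. \qed

\subsection{A characterization of symmetric cones}

We use a result of Vinberg \cite{V65}: if all spaces $\A_{ij}$ with $i\ne j$ have the same dimension, then the cone of $\A$ is symmetric.

\begin{Theorem}\label{char}
A homogeneous cone has an admissible exponent if and only if it is symmetric. In that case the largest admissible exponent is $1/m$.
\end{Theorem}

\pf The powers of a symmetric cone are symmetric and have the same height. So the last assertion follows from Corollary \ref{glob} and Theorem \ref{sharp}.

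Let $K$ be homogeneous but not symmetric. We claim that there are distinct indices $p,i,j$ and unit vectors $b\in\A_{pi}$, $c\in\A_{pj}$ with $b^*c=0$. Otherwise $\dim\A_{ij}\ge\dim\A_{pj}$ whenever $p,i,j$ are distinct and $\A_{pi}\ne\{0\}$. Then $\A_{ij}\neq\{0\}$ is an equivalence relation on the indices, and the off-diagonal dimensions are constant on each class. By Vinberg's result, $K$ is a product of symmetric cones, a contradiction.

By (\ref{f3}), $p$ does not lie between $i$ and $j$. Reversing the order of the indices gives a $T$-algebra of $K^*$ \cite{V63,GIL}, and exchanges the two components of $\cD$. So, to show that $\cD$ is not closed, we may assume $p<i$ and $p<j$. For $\theta>0$ put
\[
t=b+\theta e_i,\qquad t'=c+\theta e_j,\qquad s=\theta e_p-b-c.
\]
Then $st=st'=0$. By (\ref{f2}), $\cD$ contains $\bigl(\theta^{-1}(tt^*-t'(t')^*),\ s^*s\bigr)$. We have $bb^*=cc^*=e_p$ and $b^*c=0$. So, as $\theta\downarrow0$, this point converges to
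\[
(b+b^*-c-c^*,\ e_i+e_j).
\]
Suppose the limit equals $(x-x',y-y')$ with $x,x'\in K$ both orthogonal to $y,y'\in K^*$. Then $x$ and $x'$ are orthogonal to $e_i+e_j$, so $x_{ii}=x'_{ii}=0$. Hence $x_{pi}=x'_{pi}=0$, which contradicts $x_{pi}-x'_{pi}=b$. So $\cD$ is not closed, and Corollary \ref{closed}(b) applies. \qed

\section{Final Remarks}

For monotone problems, the uniform-trace-$P$ property gives the exponent $1/\min\{h,3\}$ on every homogeneous cone, and nothing better. On symmetric cones, uniqueness gives the same exponent. On powers of any other homogeneous cone, uniqueness alone allows arbitrarily small exponents, so there a hypothesis such as that of \cite{KTX} is needed.

Remark 2.2 of \cite{KTX} asks whether some inner product makes $z^2\in K+K^*$ for all $z\in\HH$. The answer is yes. We have $|\ip{z^2}{x}|\le\|z\|^2\Tr x=\Tr(z^2)\Tr x$ for $x\in K$, so every square lies in the dual of $K$ for the inner product $\ip{a}{b}+\Tr a\Tr b$.

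For the trace inner product, the inclusion can fail. Consider the $T$-algebra of real $5\times5$ matrices with zeros in the positions $(1,2),(2,1),(4,5),(5,4)$, where the product is the matrix product with these entries deleted. Let $c$ be the symmetric matrix with diagonal $(1,1,0,1,1)$, with $c_{ik}=1/\sqrt2$ for $i\in\{1,2\}$ and $k\in\{4,5\}$, and with all other entries above the diagonal zero. Then $c=tt^*=s^*s$, where $t$ consists of the last two columns of $c$ and $s$ of its first two rows. So $c\in K\cap K^*$. Let $z$ be the symmetric matrix whose third row and column are $(1,1,0,-1,-1)$ and whose other entries vanish. Then $\ip{c}{z^2}=4-4\sqrt2<0$, so $z^2\notin K+K^*$.

Two questions are left open here. One is the best exponent that the GUS property guarantees for monotone linear maps on a single nonsymmetric homogeneous cone. The other is the corresponding exponent on $\mathbb{S}^n_+$ without monotonicity.

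\end{document}
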